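# Let the Noise Do the Smoothing: A Short Proof of Gaussian Convergence for One-Run Privacy Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

One-run privacy auditing tests a differentially private training algorithm using a single execution. Agrawal et al. recently proposed an auditor that models canary scores as Gaussian. Their main theorem determines the Kolmogorov distance between the true score distribution and this model up to an $O(1/T)$ error, where $T$ is the number of training steps. Their proof invokes the classical Edgeworth expansion. We give a half-page proof of the full theorem that uses only Taylor's inequality for the exponential, the factorization of $a^T-b^T$, and Fourier inversion. It also yields an explicit remainder that holds for every $T$ and is uniform in the sampling rate.

## 1 Introduction

Differential privacy (DP) [6] limits what a computation can reveal about any one record, and DP-SGD [1] brings this guarantee to deep learning. An implementation can fall short of its analysis, however. *Privacy auditing* looks for such failures by planting test records, called *canaries*, and measuring how well their presence can be detected.

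Steinke et al. [14] showed that one training run with many canaries suffices for an audit, and Mahloujifar et al. [10] tightened the analysis. Agrawal et al. [2] obtained stronger empirical bounds by fitting Gaussians to the real-valued canary scores. They support this model with a convergence theorem [2, Theorem 1], which identifies the exact leading term of the approximation error.

Their proof computes the cumulants of a Gaussian mixture and substitutes them into the Edgeworth expansion under Cramér's condition [11]. All of the error analysis takes place inside that cited theorem, which is designed for summands with very little smoothness. A canary score, in contrast, contains an independent Gaussian whose variance does not shrink with $T$. This suggests a question:

> Can the privacy noise itself replace the machinery behind the Edgeworth expansion?

It can. The noise multiplies the characteristic function of the score by a fixed Gaussian factor. For the rest of the score, we can therefore afford an error bound that grows polynomially with the frequency, and Taylor's inequality gives such a bound at all frequencies at once.

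**Our contributions.**

*A direct proof of the convergence theorem.* We prove [2, Theorem 1] for its whole parameter range. We use no limit theorem, smoothing inequality, logarithmic expansion, or division into low and high frequencies. The result is Theorem 1 below, and its complete proof is Appendix A.

*Explicit guarantees for finite $T$.* The same calculation gives the constant in the $O(1/T)$ term. We use it to handle sampling rates that vary with $T$, and to turn the leading-order numerical estimates of [2] into rigorous bounds.

## 2 Preliminaries

### 2.1 Canary scores and Kolmogorov distance

We use the present-canary case of [2, Model 1].

**Model 1 (Present-canary observations).** Fix an integer $T\ge1$, a sampling rate $q\in(0,1)$, a clipping norm $C>0$, and a noise standard deviation $\sigma>0$. At step $t\in\{1,\dots,T\}$ the auditor observes $X_t=B_tC+Z_t$, where the variables $B_t\sim\mathrm{Bernoulli}(q)$ and $Z_t\sim\mathcal N(0,\sigma^2)$ are all independent. The *centered audit statistic* is

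$$
\widetilde S_T=\frac1{\sqrt T}\sum_{t=1}^T(X_t-qC).
$$

The Kolmogorov distance $d_{\mathrm K}$ between two laws is the supremum of the absolute difference of their CDFs. We write $\Phi$ and $\varphi$ for the standard Gaussian CDF and density.

### 2.2 Three standard inequalities

For a complex number $w$ with $\operatorname{Re}w\le0$ and an integer $k\ge1$,

$$
\Bigl|e^w-\sum_{j=0}^{k-1}\frac{w^j}{j!}\Bigr|\le\frac{|w|^k}{k!}. \tag{1}
$$

Indeed, the Taylor remainder is $\frac{w^k}{(k-1)!}\int_0^1(1-u)^{k-1}e^{uw}\,du$, and $|e^{uw}|\le1$.

For complex numbers with $|a|,|b|\le1$,

$$
|a^T-b^T|=\Bigl|(a-b)\sum_{j=0}^{T-1}a^jb^{T-1-j}\Bigr|\le T|a-b|. \tag{2}
$$

Finally, let $f$ be a Schwartz function, meaning that $f$ and all its derivatives decay faster than any power. Put $\widehat f(\xi)=\int_{\mathbb R}e^{i\xi x}f(x)\,dx$. Then $\widehat{f'}(\xi)=-i\xi\widehat f(\xi)$, and the inversion formula $f(x)=\frac1{2\pi}\int_{\mathbb R}e^{-i\xi x}\widehat f(\xi)\,d\xi$ holds [13, Chapter 5]. Hence

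$$
\sup_x|f(x)|\le\frac1{2\pi}\int_{\mathbb R}\frac{|\widehat{f'}(\xi)|}{|\xi|}\,d\xi. \tag{3}
$$

We also use the Gaussian transform $\widehat\varphi(\xi)=e^{-\xi^2/2}$.

## 3 Related Work

The Berry–Esseen theorem, for which Vershynin [15] gives a recent exposition, shows that the distance studied here is $O(T^{-1/2})$. Identifying its leading constant requires the first Edgeworth correction. The classical derivation, found in Feller [8, Chapter XVI] and Petrov [11], applies Esseen's smoothing inequality, expands the logarithm of the characteristic function near zero, and controls the other frequencies by Cramér's condition. This is the result on which Agrawal et al. [2] rely. Senatov [12] and Derumigny et al. [5] obtain explicit remainders for broad classes of summands.

A second route uses expansions for smooth test functions, proved by Hipp [9] and, through Stein's method, by Barbour [3]. These apply here after averaging over the noise, but the work again lies in the general expansion theorem. Fang and Liu [7] use a Gaussian component for smoothing in this way. Their Lemma 2.1 also gives a short expansion for summands with a square-integrable Stein kernel, which covers Gaussian mixtures. That argument needs a bound on the kernel, two successive Stein equations, regularity estimates for their solutions, and a separate calculation of the correction term.

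Closest to our proof is Feller's treatment of densities [8, Section XVI.2]. It inverts the Fourier transform directly and passes through the exponential of a truncated cumulant series, and we borrow both ideas. It still needs the local logarithmic expansion and a separate estimate at high frequencies. Our use of (1) and (2) comes from the textbook proof of the central limit theorem [4, Section 27].

The ingredients and the form of the correction are therefore classical. Our contribution is to set the noise aside *before* comparing powers. The crude bound (2) then suffices on the whole real line, and the local and high-frequency analyses both disappear.

## 4 Methodology

We first separate the sampling randomness from the privacy noise. Let $U_t=(B_t-q)C$, and write $U=U_1$. Under Model 1,

$$
\widetilde S_T=\frac1{\sqrt T}\sum_{t=1}^TU_t+Z, \tag{4}
$$

where $Z=T^{-1/2}\sum_tZ_t\sim\mathcal N(0,\sigma^2)$ is independent of the $U_t$. The variable $U$ equals $(1-q)C$ with probability $q$ and $-qC$ otherwise. Thus $\mathbb E U=0$ and

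$$
v:=\mathbb EU^2=q(1-q)C^2,\qquad
\kappa:=\mathbb EU^3=q(1-q)(1-2q)C^3,\qquad
\mathbb EU^4=C^2v-3v^2. \tag{5}
$$

The idea is to compare $\mathbb Ee^{iuU}$ with $\exp(-vu^2/2-i\kappa u^3/6)$. The two functions agree through third order, so at $u=\xi/\sqrt T$ they differ by $O(T^{-2})$. Because the cubic term is purely imaginary, both have modulus at most one for every real $u$. By (2), their $T$-th powers differ by $O(1/T)$. The implied constant is polynomial in $\xi$, and the characteristic function of $Z$ makes it integrable.

### 4.1 Convergence Rate with an Explicit Remainder

Let $s^2=\sigma^2+v$, and let $F_T$ be the CDF of $\widetilde S_T/s$. Define

$$
A_T=\frac{\kappa}{6s^3\sqrt T},\qquad
R_T=\frac1{\pi T}\left(\frac{C^2v}{12\sigma^4}+\frac{2\kappa^2}{9\sigma^6}\right).
$$

**Theorem 1 (Kolmogorov distance of the audit statistic).** *Under Model 1, for all $T\ge1$, $q\in(0,1)$ and $C,\sigma>0$,*

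$$
\sup_{x\in\mathbb R}\bigl|F_T(x)-\Phi(x)-A_T(1-x^2)\varphi(x)\bigr|\le R_T. \tag{6}
$$

*Consequently, if $\widetilde Q_T$ is the law of $\widetilde S_T$ and $Q_T=\mathcal N(0,\sigma^2+q(1-q)C^2)$, then*

$$
\left|d_{\mathrm K}(\widetilde Q_T,Q_T)-\frac{q(1-q)\,|1-2q|\,C^3}{6\sqrt{2\pi T}\,[\sigma^2+q(1-q)C^2]^{3/2}}\right|\le R_T. \tag{7}
$$

The proof is in Appendix A. Since $TR_T$ does not depend on $T$, inequality (7) is [2, Theorem 1] with an explicit $O(1/T)$ term.

### 4.2 Small sampling rates and tails

Agrawal et al. also state that the rate improves to $O(1/T)$ when $q=O(T^{-1/2})$. The law of the summands then changes with $T$, so this requires a remainder that is uniform in $q$. Theorem 1 supplies one.

**Corollary 1 (Small sampling rates).** *With $r=C/\sigma$,*

$$
d_{\mathrm K}(\widetilde Q_T,Q_T)\le\frac{qr^3}{6\sqrt{2\pi T}}+\frac1{\pi T}\left(\frac{qr^4}{12}+\frac{2q^2r^6}{9}\right).
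$$

*In particular, the distance is $O(1/T)$ if $r$ is bounded and $q=O(T^{-1/2})$.*

We likewise recover the tail-localized estimate of [2] with an explicit error.

**Corollary 2 (Deviation in the tails).** *For every $x_0\ge\sqrt3$,*

$$
\left|\sup_{|x|\ge x_0}|F_T(x)-\Phi(x)|-|A_T|(x_0^2-1)\varphi(x_0)\right|\le R_T.
$$

Both corollaries are proved in Appendix B.

## 5 Numerical Results

The DP-SGD experiment of [2] uses $T=2500$, $q=0.0819$, $C=1$ and $\sigma=2.6245$. These values give $A_T\approx1.1406\times10^{-5}$ and $R_T<1.72\times10^{-8}$. Theorem 1 and Corollary 2 then bound the supremum of $\lvert F_T-\Phi\rvert$ as follows.

| Region | Leading term | Upper bound including the remainder |
|---|---|---|
| all $x$ | $4.55\times10^{-6}$ | $4.57\times10^{-6}$ |
| $\lvert x\rvert\ge3$ | $4.04\times10^{-7}$ | $4.22\times10^{-7}$ |
| $\lvert x\rvert\ge4$ | $2.29\times10^{-8}$ | $4.01\times10^{-8}$ |
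| $\lvert x\rvert\ge5$ | $4.07\times10^{-10}$ | $1.77\times10^{-8}$ |

The figure $2.29\times10^{-8}$ reported in [2] is the leading term at $x_0=4$. With the remainder included, the deviation there is still more than two orders of magnitude below their audit parameter $\delta=10^{-5}$.

## 6 Discussion

We derived the convergence theorem of Agrawal et al. from one estimate on a characteristic function and one integral. The simplification depends on the Gaussian noise, so it does not reprove the general Edgeworth theorem.

Our remainder grows as $\sigma/C\to0$, and some such growth is unavoidable. At $q=1/2$ the leading term in (7) vanishes, while the noiseless score has an atom of mass of order $T^{-1/2}$. No bound of the form $K/T$ can therefore hold with $K$ independent of $\sigma/C$.

Like the original theorem, our result concerns the score distribution under Model 1. Checking that a training run follows this model, and converting CDF errors into errors in $\varepsilon$, are separate parts of an audit.

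## Appendix A: Proof of the Convergence Theorem

*Proof of Theorem 1.* Dividing $C$ and $\sigma$ by $s$ leaves $F_T$, $A_T$, $R_T$ and the Kolmogorov distance unchanged. We may therefore assume $\sigma^2+v=1$. Fix $\xi\in\mathbb R$ and set

$$
a=\mathbb Ee^{i\xi U/\sqrt T},\qquad z=-\frac{v\xi^2}{2T}-\frac{i\kappa\xi^3}{6T^{3/2}}.
$$

Note that $|a|\le1$ and $\operatorname{Re}z\le0$.

**One step.** Apply (1) with $k=4$ to $w=i\xi U/\sqrt T$ and take expectations to bound $|a-1-z|$. Apply (1) with $k=2$ to bound $|e^z-1-z|$. Adding these bounds and using (5) gives

$$
|a-e^z|\le\frac{\xi^4\,\mathbb EU^4}{24T^2}+\frac{|z|^2}{2}
=\frac{C^2v\,\xi^4}{24T^2}+\frac{\kappa^2\xi^6}{72T^3}.
$$

**All steps.** By (2), $|a^T-e^{Tz}|\le T|a-e^z|$. Moreover $e^{Tz}=e^{-v\xi^2/2}e^{-iA_T\xi^3}$, so (1) with $k=2$ gives

$$
\bigl|e^{Tz}-e^{-v\xi^2/2}(1-iA_T\xi^3)\bigr|\le\frac{A_T^2\xi^6}{2}=\frac{\kappa^2\xi^6}{72T}.
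$$

By (4), $\mathbb Ee^{i\xi\widetilde S_T}=a^Te^{-\sigma^2\xi^2/2}$. Add the last two bounds, use $T\ge1$, and multiply by $e^{-\sigma^2\xi^2/2}$ to obtain

$$
\bigl|\mathbb Ee^{i\xi\widetilde S_T}-e^{-\xi^2/2}(1-iA_T\xi^3)\bigr|
\le\frac1T\left(\frac{C^2v\,\xi^4}{24}+\frac{\kappa^2\xi^6}{36}\right)e^{-\sigma^2\xi^2/2}. \tag{8}
$$

**Inversion.** Let $f=F_T-\Phi+A_T\varphi''$. This is a Schwartz function, because $F_T$ is a finite mixture of Gaussian CDFs by (4), and the difference of two Gaussian CDFs is Schwartz. Since $\widehat{\varphi'''}(\xi)=i\xi^3e^{-\xi^2/2}$, the left side of (8) is exactly $|\widehat{f'}(\xi)|$. Hence (3) gives

$$
\sup_x|f(x)|\le\frac1{\pi T}\int_0^\infty\left(\frac{C^2v\,\xi^3}{24}+\frac{\kappa^2\xi^5}{36}\right)e^{-\sigma^2\xi^2/2}\,d\xi
=\frac1{\pi T}\left(\frac{C^2v}{24}\cdot\frac2{\sigma^4}+\frac{\kappa^2}{36}\cdot\frac8{\sigma^6}\right)=R_T.
$$

As $\varphi''(x)=(x^2-1)\varphi(x)$, this proves (6).

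The function $\varphi''$ vanishes at infinity, and its critical points are $0$ and $\pm\sqrt3$. Its absolute values there are $\varphi(0)$ and $2e^{-3/2}\varphi(0)<\varphi(0)$, so $\sup|\varphi''|=1/\sqrt{2\pi}$. By the triangle inequality, $d_{\mathrm K}(\widetilde Q_T,Q_T)=\sup|f-A_T\varphi''|$ lies within $R_T$ of $|A_T|/\sqrt{2\pi}$. This is (7). $\square$

## Appendix B: Proofs for Section 4.2

*Proof of Corollary 1.* Substitute $v\le qC^2$, $|\kappa|\le qC^3$ and $s\ge\sigma$ into the upper bound given by (7). $\square$

*Proof of Corollary 2.* The even function $(x^2-1)\varphi(x)$ has derivative $x(3-x^2)\varphi(x)$, and it is positive and decreasing on $[\sqrt3,\infty)$. Its supremum over $|x|\ge x_0$ is therefore its value at $x_0$. Apply (6) and the triangle inequality on this set. $\square$
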